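# The exact minimax risk of parameter transfer under a sharing budget: linear regression with rotationally invariant source designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mallows-type transfer method of Jiang, Li and Zhang (2025) uses only a coefficient estimate from each source. We determine how much can be gained if each of $K$ sources may also send one message of expected length $\beta p^2$ nats, where the number of coefficients $p$ diverges. We work in Gaussian linear regression with known error variance, an orthogonal target design, and well-conditioned, rotationally invariant source designs, under mild growth conditions. We prove a minimax lower bound over all such protocols. It is attained, constant included, when $K\to\infty$ or $\beta=0$. The bound is governed by a rate-distortion function $J(\beta)$ of the source Gram matrix, which we express through spherical integrals. This function rises from the harmonic mean of the limiting Gram spectrum to its arithmetic mean. If the spectrum has a bounded density, the remaining gap is asymptotic to $ce^{-4\beta}$ with an explicit constant $c$. When the sources are not too numerous, the Mallows-type method attains the bound at $\beta=0$, which gives the exact factor by which it can be improved.

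## 1. Introduction

Firms and agencies that hold related datasets are often willing to release fitted coefficients but not individual records. Their populations differ in the covariates as well as in the regression relationship. Two predictors of house prices may be almost collinear in one city and vary freely in another. Each city then estimates some linear combinations of the coefficients well and others poorly, and a reported coefficient vector does not reveal which.

Jiang, Li and Zhang (2025) propose Generalized Transfer Learning based on Mallows Model Averaging (GTLMMA) for the case where only estimates are released. The method gives each fitted model a scalar weight. They prove that it asymptotically matches the best such weights under a misspecified target model, and that its weights concentrate on informative sources under a correct one. Peng (2026) gives minimax rates for the related problem of convex aggregation of affine estimators. These results take the shared estimates as given. They do not say whether another use of the estimates would do better, or what further disclosure would be worth.

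The distributed estimation literature gives partial answers.

- Duchi et al. (2014) and Braverman et al. (2016) bound the communication needed to attain the pooled *rate*.
- In fixed dimension, Liu and Ihler (2014) bound the second-order loss of any combination of local maximum likelihood estimates by the curvature of Efron (1975).
- Dobriban and Sheng (2020, 2021) compute the high-dimensional efficiency of optimally weighted averages of local estimates.
- Arjevani and Shamir (2015) show that one-round optimization of worst-case quadratic functions needs order $p^2$ bits to improve on a trivial solution.

Covariance information can be exploited when it is available (Jing et al., 2026), and exact Gram matrices recover the pooled fit (see, for example, Alsulaimawi, 2026). These works do not give the best attainable risk between sharing estimates alone and sharing full Gram matrices.

We find this risk in Gaussian linear regression with an orthogonal target design and well-conditioned, rotationally invariant source designs (Assumptions 1 and 2). There are three results.

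First, we prove a lower bound over all protocols in which each source releases its least squares estimate and one further message of expected length $\beta p^2$ nats. The bound is asymptotically exact for every $\beta\ge0$ when $K\to\infty$. The key step is that an arbitrary message is asymptotically no more useful than a lossy description of the source's Gram matrix of the same length.

Second, we describe the resulting curve $J(\beta)$. It starts at the harmonic mean of the Gram spectrum and grows at most linearly. For a spectrum with bounded density, it approaches the arithmetic mean at the exact rate $e^{-4\beta}$, and we identify the constant.

Third, under a bound on $K$, GTLMMA is asymptotically minimax at $\beta=0$. With equal sample sizes, sufficiently similar sources, $K\to\infty$ and $K^2=o(p)$, the largest possible improvement on it is the factor $J(\beta)/J(0)$.

Section 2 describes the model and the protocols, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

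**Notations.** For a $p\times p$ matrix $A$, write $\tau(A)=\operatorname{tr}(A)/p$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A random symmetric matrix $S$ is *invariant* if $OSO^\top$ has the law of $S$ for every orthogonal $O$. Mutual information is $\mathsf I$ and differential entropy is $\mathsf H$, both in nats. Unless stated otherwise, limits are taken as $p\to\infty$.

## 2. Model setting and sharing protocols

### 2.1 Model setting

The target ($k=0$) and the sources ($k=1,\dots,K$) follow
$$y^{(k)}=X^{(k)}\delta^{(k)}+e^{(k)},\qquad \delta^{(k)}\in\mathbb R^p .$$
The errors are independent standard normal variables, independent of the designs. The target design is fixed, with $(X^{(0)})^\top X^{(0)}=n_0I_p$. The source designs are i.i.d. $n\times p$ random matrices of full column rank, and their law is known. Write $S_k=(X^{(k)})^\top X^{(k)}/n$, and let $\widehat\delta^{(k)}$ be the least squares estimate from sample $k$.

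The parameter space is
$$\Theta(r,h)=\big\{\|\delta^{(0)}\|\le r,\ \ \|\delta^{(k)}-\delta^{(0)}\|^2\le h\ \text{ for } k=1,\dots,K\big\},$$
with $0<r\le\infty$ and $0\le h<\infty$. Thus every source lies in the set $\mathcal K_h$ of Jiang, Li and Zhang (2025). The loss is $\|\widehat\delta-\delta^{(0)}\|^2$, which is their in-sample prediction loss divided by $n_0$. Risks are averaged over the source designs. The quantities $n_0,n,K,r$ and $h$ may depend on $p$.

### 2.2 Sharing protocols

In a *protocol with budget $B$*, all parties see a random element $\xi$ that is independent of the data. Source $k$ releases $\widehat\delta^{(k)}$ exactly. It also releases one word $T_k$ from a prefix-free binary code, which may depend on $\xi$. This word is an arbitrary, possibly randomized, function of $(X^{(k)},y^{(k)},\xi)$. Its expected length must be at most $B$ nats, that is, $B/\log2$ bits, for every $\delta^{(k)}\in\mathbb R^p$.

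The target computes $\widehat\delta$ from its own data, $\xi$, and everything released. The minimax risk is
$$\mathcal R(B)=\inf_{\text{protocols},\ \widehat\delta}\ \sup_{\Theta(r,h)}\mathbb E\|\widehat\delta-\delta^{(0)}\|^2 .$$

GTLMMA has budget zero. With $\widehat\delta(\omega)=\sum_{k=0}^K\omega_k\widehat\delta^{(k)}$, it returns $\widehat\delta(\widehat\omega)$, where $\widehat\omega$ minimizes
$$\mathcal C(\omega)=\|y^{(0)}-X^{(0)}\widehat\delta(\omega)\|^2+2p\,\omega_0$$
over the probability simplex.

### 2.3 Illustrative design specifications

**Example 1 (Covariate shift).** Let $\Sigma$ have eigenvalues in a fixed compact subset of $(0,\infty)$ and limiting spectral law $\rho$. Given independent Haar orthogonal matrices $O_k$, let the rows of $X^{(k)}$ be i.i.d. $N(0,O_k\Sigma O_k^\top)$. The target then knows how anisotropic each source is, but not in which directions. If $p/n\to0$, the limiting spectral law of $S_k$ is $\rho$.

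**Example 2 (Small isotropic sources).** Let $X^{(k)}$ have i.i.d. standard normal entries, with $p/n\to\gamma\in(0,1)$. The limiting spectral law of $S_k$ is the Marchenko–Pastur law. It has a bounded density on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, mean $1$, variance $\gamma$ and harmonic mean $1-\gamma$.

## 3. Large sample properties

### 3.1 The minimax risk

**Assumption 1.**

(i) $S_1$ is invariant.

(ii) For fixed $0<a\le b<\infty$, the spectrum of $S_1$ lies in $[a,b]$ with probability tending to one. Its empirical law converges weakly in probability to a nonrandom law $\rho$.

(iii) The sequences $\tau(S_1)$ and $\tau(S_1^{-1})$ are uniformly integrable.

Both examples satisfy Assumption 1, by standard results on sample covariance matrices (Bai and Silverstein, 2010) and the Wishart moment formulas. The assumption does not require Gaussian or independent rows.

**Assumption 2.** $\log n=o(p)$ and $r^2\min(n,n_0)/p\to\infty$.

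The second condition says that the parameter ball is large compared with the estimation error from one sample. A fixed radius is allowed when $p=o\{\min(n,n_0)\}$.

We use the following theorem of Guionnet and Zeitouni (2002). Let $D_p$ and $E_p$ be uniformly bounded real diagonal matrices whose spectral laws converge. Then $p^{-2}\log\int\exp\{p\operatorname{tr}(D_pOE_pO^\top)\}\,dO$ converges, and the limit depends only on the two limiting laws. Here $dO$ is Haar probability measure on the orthogonal group.

For a law $\nu$ on $[a,b]$, choose diagonal matrices $A_p$ and $\Lambda_p$ with diagonal entries in $[a,b]$ and limiting spectral laws $\nu$ and $\rho$. Define
$$\Phi_s(\nu,\rho)=\lim_{p\to\infty}\frac1{p^2}\log\int\exp\{-sp\operatorname{tr}(A_p^2O\Lambda_p^{-1}O^\top)\}\,dO$$
and
$$J(\beta)=\inf_{s>0}\ \sup_\nu\left\{2\int x\,\nu(dx)+\frac{\beta+\Phi_s(\nu,\rho)}s\right\}.\tag{1}$$
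Lemma 2 in the appendix shows that $J$ depends only on $\rho$. Any compact interval in $(0,\infty)$ containing the support of $\rho$ may therefore serve as $[a,b]$ in (1) and in Theorem 2. Finally, put
$$n_{\rm eff}(\beta)=n_0+\left\{\frac hp+\frac1{KnJ(\beta)}\right\}^{-1}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $B/p^2\to\beta\in[0,\infty)$.*

*(i) For any sequence $K\ge1$,*
$$\mathcal R(B)\ge\{1-o(1)\}\,\frac p{n_{\rm eff}(\beta)} .$$

*(ii) If $K\to\infty$ or $\beta=0$, then $\mathcal R(B)=\{1+o(1)\}\,p/n_{\rm eff}(\beta)$. This risk is attained with each $T_k$ a function of $(S_k,\xi)$ alone and with $\widehat\delta$ a matrix-weighted average of the least squares estimates.*

When $h=0$, each source observation is thus worth $J(\beta)$ target observations. Part (ii) also says how the budget should be spent. To first order, the extra message need not depend on the responses at all.

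### 3.2 The value of additional sharing

Write $m_A=\int x\,\rho(dx)$ and $m_H=\{\int x^{-1}\rho(dx)\}^{-1}$, and let $v_\rho$ be the variance of $\rho$. The raw data of a source carry Fisher information $\{1+o(1)\}nm_A$ per coordinate.

**Theorem 2.** *Let $\rho$ be supported in $[a,b]\subset(0,\infty)$.*

*(i) The function $J$ is continuous, concave and nondecreasing on $[0,\infty)$, with $J(0)=m_H$. For an absolute constant $C$ and all $\beta\ge0$,*
$$m_A-\frac{v_\rho}a\,e^{-4\beta}\ \le\ J(\beta)\ \le\ \min\left\{m_A,\ m_H+\frac{Cb^3}{a^2}\beta\right\}.$$

*(ii) Suppose that $\rho$ has a bounded density, and put $N_\rho=\exp\{\tfrac12+2\iint\log|x-y|\,\rho(dx)\rho(dy)\}$. Then $J(\beta)\le m_A-(N_\rho/b)e^{-4\beta}$ for all $\beta\ge0$, and*
$$\lim_{\beta\to\infty}e^{4\beta}\{m_A-J(\beta)\}=c_\rho:=\exp\left\{\frac12+\iint\log\frac{(x-y)^2(x+y)}{2xy}\,\rho(dx)\rho(dy)\right\}.$$

If $\rho$ is not a point mass, then $m_H<m_A$, and concavity gives $J(\beta)>J(0)$ for every $\beta>0$. The value of a source therefore begins to increase exactly at budgets of order $p^2$.

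The bounds determine the whole curve in Example 2 when $\gamma$ is small. As $\gamma\to0$, the standardized Marchenko–Pastur density converges boundedly to the semicircle density, for which $\iint\log|x-y|=-1/4$. Hence $N_\rho/\gamma\to1$, while $a,b\to1$. It follows that
$$J(\beta)=1-\{1+o(1)\}\,\gamma e^{-4\beta}\qquad\text{as }\gamma\to0,\text{ uniformly in }\beta .$$
In this sense, a source with $n$ observations is worth about $n-p\,e^{-4B/p^2}$.

### 3.3 How far GTLMMA can be improved

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $K\,n_{\rm eff}(0)=o(pn_0)$. Then*
$$\sup_{\Theta(r,h)}\mathbb E\|\widehat\delta(\widehat\omega)-\delta^{(0)}\|^2=\{1+o(1)\}\frac p{n_{\rm eff}(0)} .$$
*In particular, under Assumptions 1 and 2, if $n_0=n$, $K\to\infty$, $K^2=o(p)$, $h=o\{p/(Kn)\}$ and $B/p^2\to\beta\in[0,\infty)$, then*
$$\frac{\sup_{\Theta(r,h)}\mathbb E\|\widehat\delta(\widehat\omega)-\delta^{(0)}\|^2}{\mathcal R(B)}\longrightarrow\frac{J(\beta)}{m_H}.$$

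GTLMMA attains the zero-budget minimax risk without knowing $h$ or $\rho$. Under the conditions of the theorem, no signed, matrix-valued or nonlinear combination of the same estimates improves on its worst-case risk to first order.

A larger budget can help a great deal, even when $p/n\to0$. In Example 1, let $\rho$ put mass $1/2$ at each of $1$ and $\kappa$. The improvement factor tends to $(1+\kappa)^2/(4\kappa)$ as $\beta\to\infty$, and this is unbounded in $\kappa$.

## 4. Discussion

In the model studied here, and under the conditions of Theorem 3, the first-order efficiency loss of GTLMMA comes entirely from what the sources withhold. Formula (1) gives the price of recovering any part of that loss.

Several restrictions remain. The formula is variational, and we do not have a closed form for a general spectrum at finite $\beta$. For bounded $K$ and $\beta>0$, we prove only the lower bound. The attaining protocol uses $h$ and the law of the designs, and we make no claim that it is computationally efficient. Misspecified or nonlinear models, sparse coefficients and multiple rounds of communication are not covered.

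# APPENDIX

## A. Reduction of an arbitrary message to a Gram matrix code

Let $\mathcal S$ be the set of symmetric matrices with spectrum in $[a,b]$. In this section, $S=X^\top X/n$ has any law on $\mathcal S$, not necessarily invariant. Define
$$J_p(R)=\sup\big\{\mathbb E\,\tau\big(\mathbb E[S^{-1}\mid V]^{-1}\big):\ \mathsf I(S;V)\le R\big\}$$
and
$$D(S,A)=\tau\{(S-A)S^{-1}(S-A)^\top\}=\tau(S)-\tau(2A-AS^{-1}A^\top).$$
For positive definite $C$ and any square $A$, we have $\operatorname{tr}(2A-ACA^\top)\le\operatorname{tr}C^{-1}$, with equality at $A=C^{-1}$. Take $C=\mathbb E[S^{-1}\mid V]$, whose inverse lies in $\mathcal S$. This gives
$$J_p(R)=\mathbb E\tau(S)-\inf\{\mathbb ED(S,A):\ \mathsf I(S;A)\le R\},\tag{2}$$
and the infimum is the same over all square matrices $A$ as over $A\in\mathcal S$. Mutual information is convex in the channel from $S$ to $A$, and $\mathbb ED$ is linear in it. Hence $J_p$ is concave and nondecreasing, with values in $[a,b]$.

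**Lemma 1.** *Consider one source. Let $\theta=\sqrt n\,\delta\sim N(\theta_0,\lambda^{-1}I_p)$ be independent of $(X,e,\xi)$, where $0<\lambda\le a$. Let $M=(\xi,\widehat\delta,T)$, where $\widehat\delta$ is the least squares estimate and $T$ has expected length at most $B$ nats. Put $\psi=X^\top(y-X\delta)/\sqrt n$ and $\varphi(\theta,M)=\mathbb E[\psi\mid\theta,M]$. Then, for every integer $L\ge1$,*
$$\frac1p\,\mathbb E\|\varphi\|^2\le J_p\big(B+Lp\log(4b/\lambda)\big)+\frac{b\lambda}a+\frac{8b^2}{aL}.$$

**Proof.** Put $\widehat\theta=\sqrt n\,\widehat\delta$, $\mathcal D=(X,y,M)$ and $H=S+\lambda I_p$. Then $\psi=S(\widehat\theta-\theta)$. Given $\mathcal D$, the law of $\theta$ is $N(m,H^{-1})$, where $m$ is the posterior mean. Define
$$\ell=p^{-1}\mathbb E\|\psi-\varphi\|^2=\mathbb E\tau(S)-p^{-1}\mathbb E\|\varphi\|^2\le b .$$

*Step 1: linearization.* Given $\mathcal D$, project $\psi-\varphi$ onto the linear functions of $\theta-m$. The slope of $\psi$ is $-S$. The slope of $\varphi$ is $-\bar A$, where
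$$\bar A=-\mathbb E[\varphi(\theta,M)(\theta-m)^\top\mid\mathcal D]\,H .$$
Projection reduces the second moment, so
$$\mathbb E\|(S-\bar A)H^{-1/2}\|_F^2\le p\ell .\tag{3}$$

*Step 2: approximating $\bar A$ from a few vectors.* Put $\varepsilon=1/(4b)$, so that $H^{-1}\succeq2\varepsilon I_p$. Given $\mathcal D$, draw $v_1,\dots,v_L$ independently from $N(m,H^{-1}-\varepsilon I_p)$. With an independent $g\sim N(0,I_p)$, define
$$\Gamma(v,M)=-\varepsilon^{-1/2}\,\mathbb E_g\big[\varphi(v+\sqrt\varepsilon\,g,M)\,g^\top\big],\qquad \widehat A=\frac1L\sum_{j=1}^L\Gamma(v_j,M).$$
Given $\mathcal D$, the vector $\theta'=v_1+\sqrt\varepsilon\,g$ has the law of $\theta$, and $\mathbb E[g\mid\theta',\mathcal D]=\sqrt\varepsilon\,H(\theta'-m)$. Therefore $\mathbb E[\widehat A\mid\mathcal D]=\bar A$.

The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\mathbb E\|\Gamma(v_1,M)\|_F^2\le\varepsilon^{-1}\mathbb E\|\varphi\|^2\le4b^2p .$$
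Conditional independence of the $v_j$, together with (3) and $H^{-1}\preceq a^{-1}I_p$, yields
$$p^{-1}\mathbb E\|(S-\widehat A)H^{-1/2}\|_F^2\le\ell+4b^2/(aL).$$
Since $S^{-1}\preceq(1+\lambda/a)H^{-1}$, we obtain
$$\mathbb ED(S,\widehat A)\le\ell+b\lambda/a+8b^2/(aL).\tag{4}$$

*Step 3: the information in $\widehat A$.* Given $S$, the law of $\widehat\theta$ is $N(\theta_0,\lambda^{-1}I_p+S^{-1})$. The Gaussian maximum entropy bound gives $\mathsf I(S;\widehat\theta)\le(p/2)\log(1+\lambda/a)$. The Shannon entropy of $T$ given $\xi$ is at most $B$. Hence $\mathsf I(S;M)\le B+(p/2)\log2$.

Next, $\operatorname{Cov}(v_1)\preceq\lambda^{-1}I_p$, while given $\mathcal D$ the vector $v_1$ is Gaussian with covariance at least $\varepsilon I_p$. Thus $\mathsf I(\mathcal D;v_1)\le(p/2)\log(4b/\lambda)$. The chain rule and conditional independence give
$$\mathsf I(S;\widehat A)\le\mathsf I(S;M)+\mathsf I(\mathcal D;v_1,\dots,v_L)\le B+Lp\log(4b/\lambda).$$
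Combining this with (2) and (4) proves the lemma. ∎

## B. The limit of the rate-distortion function

**Lemma 2.** *Let $S\in\mathcal S$ be invariant, with spectral law converging to $\rho$ in probability. If $R/p^2\to\beta\in[0,\infty)$, then $J_p(R)\to J(\beta)$. Moreover, $J(0)=m_H$ and $J(\beta)\le m_H+Cb^3\beta/a^2$.*

**Proof.** *Step 1: a deterministic spectrum.* Write $S=O\Lambda O^\top$, with $O$ Haar and independent of the ordered eigenvalue matrix $\Lambda$. Let $S'=O\Lambda_pO^\top$, where $\Lambda_p$ contains the quantiles of $\rho$. Then $\mathbb E\tau(|S^{-1}-S'^{-1}|)\to0$.

If $A\in\mathcal S$ is generated from either matrix, data processing shows that it carries no more information about the other. Interchanging $S$ and $S'$ changes $\mathbb E\tau(2A-A^2S^{-1})$ by at most $b^2\mathbb E\tau(|S^{-1}-S'^{-1}|)$. So $J_p$ changes by $o(1)$ uniformly in $R$, and we may assume $S=S'$.

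*Step 2: the conjugate function.* For $s>0$, put $F_p(s)=\sup_{R\ge0}\{sJ_p(R)-R/p^2\}$. By (2), this is the supremum of
$$s\,\mathbb E\tau(2A-A^2S^{-1})-\mathsf I(S;A)/p^2$$
over all channels with output $A\in\mathcal S$. We claim that
$$F_p(s)=\max_{A\in\mathcal S}\Big[2s\tau(A)+p^{-2}\log\mathbb E\exp\{-sp\operatorname{tr}(A^2S^{-1})\}\Big].\tag{5}$$
For "$\le$", apply the Donsker–Varadhan inequality to the law of $S$ given each value of $A$. For "$\ge$", take the Haar measures on the orbit of $S$ and on the orbit of a maximizer. Tilt their product by a density proportional to $\exp\{-sp\operatorname{tr}(A^2S^{-1})\}$. By invariance, both marginals are unchanged. The mutual information is therefore the expected log density, and this channel attains the right side of (5).

The laws on $[a,b]$ form a weakly compact set. The Guionnet–Zeitouni theorem therefore gives
$$F_p(s)\to F(s):=\sup_\nu\Big\{2s\int x\,\nu(dx)+\Phi_s(\nu,\rho)\Big\}.$$

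*Step 3: positive $\beta$.* The functions $j_p(\beta)=J_p(\beta p^2)$ are concave, nondecreasing and uniformly bounded. Every subsequence has a further subsequence that converges locally uniformly on $(0,\infty)$, to some $j$. Restricting the supremum that defines $F_p(s)$ to $\beta\in[\eta,sb+\eta]$ changes it by at most $\eta$. Hence $F(s)=\sup_{\beta>0}\{sj(\beta)-\beta\}$. Concave duality gives
$$j(\beta)=\inf_{s>0}\{\beta+F(s)\}/s=J(\beta).$$
This proves convergence for $\beta>0$.

*Step 4: small $\beta$.* If $f$ is $L_f$-Lipschitz on $SO(p)$ in the Frobenius metric, then $\log\mathbb Ee^{f-\mathbb Ef}\le C_0L_f^2/p$ for an absolute constant $C_0$ (Meckes, 2019, Chapter 5). The law of $O\Lambda_pO^\top$ is the same for Haar $O$ in $SO(p)$ as in the full orthogonal group.

Put $t=1/\tau(\Lambda_p^{-1})$ and $f(O)=-sp\operatorname{tr}(A^2O\Lambda_p^{-1}O^\top)$. Then $\mathbb Ef=-sp^2\tau(A^2)/t$. Subtracting $t^2I_p$ from $A^2$ changes $f$ by a constant, so
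$$L_f\le(2sp/a)\|A^2-t^2I_p\|_F\le(4spb/a)\|A-tI_p\|_F .$$
The bracket in (5) is therefore at most
$$st-s\,\tau\{(A-tI_p)^2\}\big(t^{-1}-16C_0sb^2/a^2\big).$$
For $s_0=a^2/(16C_0b^3)$, this gives $F(s_0)\le s_0m_H$, and hence $J(\beta)\le m_H+\beta/s_0$. Choosing $A=tI_p$ in (5) gives $F(s)\ge sm_H$ for all $s$, so $J(0)=m_H$.

Finally, $J_p(0)=t\to m_H$. If $R=o(p^2)$, then $\limsup J_p(R)\le J(\eta)$ for every $\eta>0$. This proves convergence at $\beta=0$. ∎

## C. Proof of Theorem 1

Let $\mathcal E_k=\{S_k\in\mathcal S\}$. In this section, $J_p$ refers to the law of $S_k$ given $\mathcal E_k$, to which Lemma 2 applies.

### C.1 Lower bound

We use the van Trees argument (Gill and Levit, 1995). Barnes, Han and Özgür (2020) similarly combine it with Fisher information bounds for messages.

*The prior.* We may assume $r<\infty$, replacing $r=\infty$ by $\sqrt p$. After projection onto the ball of radius $r$, the estimator is bounded. Put $\lambda=\max\{8p/(r^2n),\,1/n\}$. By Assumption 2,
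$$\lambda\to0,\qquad \lambda n=o(n_0),\qquad \log(1/\lambda)=o(p).$$

Give $\theta=\sqrt n\,\delta^{(0)}$ the density $\pi_1$ proportional to $\chi^2$ times the $N(0,\lambda^{-1}I_p)$ density, where
$$\chi(\theta)=\min\big\{1,\ \big(2-2\|\theta\|/(r\sqrt n)\big)_+\big\}.$$
The normalizing constant tends to one, because $\chi=1$ when $\lambda\|\theta\|^2\le2p$. Also,
$$\mathbb E\|\nabla\log\pi_1\|^2\le\{1+o(1)\}\{2\lambda p+32/(r^2n)\}=O(\lambda p).$$

Independently, give $\zeta\in\mathbb R^p$ the density $\pi_2\propto(1-\|\zeta\|^2)_+^q$ with $q=\sqrt p$. Since $\|\zeta\|^2$ has the Beta$(p/2,q+1)$ law,
$$\mathbb E\|\nabla\log\pi_2\|^2=\frac{qp(p+2q)}{q-1}=\{1+o(1)\}p^2 .$$
Set $\delta^{(k)}=\delta^{(0)}+\sqrt h\,\zeta$ for every $k\ge1$. This prior is supported in $\Theta(r,h)$.

*The information from one source.* Let $\psi_k=(X^{(k)})^\top e^{(k)}/\sqrt n$. For $k\ge1$, let $M_k=(\xi,\widehat\delta^{(k)},T_k)$ and $\varphi_k=\mathbb E[\psi_k\mid\delta^{(k)},M_k]$. As a function of its arguments, $\varphi_k$ does not depend on the prior. Up to a factor $1+o(1)$, we may therefore bound $\mathbb E\|\varphi_k\|^2$ under the Gaussian prior, conditionally on $\zeta$.

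Revealing whether $\mathcal E_k$ holds can only increase this second moment. The contribution of $\mathcal E_k^c$ is then at most $\mathbb E[\operatorname{tr}(S_k)1_{\mathcal E_k^c}]=o(p)$. Given $\mathcal E_k$, the expected message length is at most $B/\mathbb P(\mathcal E_k)$. Apply Lemma 1 with $L\to\infty$ so slowly that $L\log(4b/\lambda)=o(p)$, and then apply Lemma 2. Uniformly over protocols and $k$,
$$\mathbb E\|\varphi_k\|^2\le p\{J(\beta)+o(1)\}.\tag{6}$$

*The risk bound.* For $c\in[0,1]$, apply $\nabla_\theta-c(nh)^{-1/2}\nabla_\zeta$ to the joint log density of the parameters and data. The result is
$$\Psi=\psi_0+(1-c)\sum_{k=1}^K\psi_k+\nabla\log\pi_1(\theta)-\frac c{\sqrt{nh}}\nabla\log\pi_2(\zeta).$$
If $h=0$, take $c=0$ and omit the last term. Integration by parts gives $\mathbb E\langle\sqrt n\,\widehat\delta-\theta,\Psi\rangle=p$.

In this identity, $\Psi$ may be replaced by its conditional expectation $\Psi'$ given the parameters, the target data and all the $M_k$. This replaces each source score $\psi_k$ by $\varphi_k$. Given $(\theta,\zeta,\xi)$, the vectors $\psi_0,\varphi_1,\dots,\varphi_K$ are independent and centered. The two prior scores are also independent and centered. Hence, by (6),
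$$\frac np\,\mathbb E\|\Psi'\|^2\le n_0+O(\lambda n)+\{1+o(1)\}\Big\{(1-c)^2KnJ(\beta)+c^2\frac ph\Big\}.$$
The best $c$ makes the right side $\{1+o(1)\}n_{\rm eff}(\beta)$. By Cauchy–Schwarz, the Bayes risk is at least $p^2/(n\,\mathbb E\|\Psi'\|^2)$. This proves (i).

### C.2 Upper bound

Put $n_*=n_{\rm eff}(\beta)-n_0$. It suffices to construct from the sources an estimate $\bar\delta$ such that
$$\sup_{\Theta(r,h)}\mathbb E\|\bar\delta-\delta^{(0)}\|^2\le\{1+o(1)\}\Big\{h+\frac p{KnJ(\beta)}\Big\}=\{1+o(1)\}\frac p{n_*}.\tag{7}$$
Indeed, $\widehat\delta^{(0)}$ is unbiased, is independent of $\bar\delta$, and has risk $p/n_0$. So $(n_0\widehat\delta^{(0)}+n_*\bar\delta)/(n_0+n_*)$ has the required risk.

If $\beta=0$, the plain average of the source estimates satisfies (7), because $\mathbb E\tau(S_1^{-1})\to1/m_H$. Now let $\beta>0$ and $K\to\infty$.

*The code.* Choose a channel with output $V\in\mathcal S$ and information at most $B-p$ that attains the infimum in (2) to within $1/p$. Conjugate its input by an independent Haar matrix, and conjugate its output back. This makes $(S,V)$ jointly invariant, preserves the distortion and does not increase the information.

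We use the strong functional representation lemma of Li and El Gamal (2018). It states that if $\mathsf I(S;V)$ equals $i$ bits, then the pair can be realized with $V$ a function of $S$ and an independent $\xi$, in such a way that the Shannon entropy of $V$ given $\xi$ is at most $i+\log_2(i+1)+4$ bits.

Use independent copies of $\xi$ for the different sources. Source $k$ sends one bit indicating whether $\mathcal E_k$ holds and, if it does, a prefix-free encoding of $V_k$. For large $p$, this fits within the budget.

*The estimator.* Put $A_k=\mathbb E[S_k^{-1}\mid V_k,\mathcal E_k]^{-1}$ on $\mathcal E_k$, and $A_k=aI_p$ otherwise. The $A_k$ are i.i.d. in $\mathcal S$. By invariance and Lemma 2, $\mathbb EA_k=\alpha I_p$ with $\alpha\to J(\beta)$. Define
$$\bar A=\frac1K\sum_{k=1}^KA_k,\qquad \bar\delta=\bar A^{-1}\frac1K\sum_{k=1}^KA_k\widehat\delta^{(k)} .$$
Let $u_k=\delta^{(k)}-\delta^{(0)}$, with average $\bar u$. Given the designs and $\xi$, the bias of $\bar\delta$ is
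$$\bar u+\bar A^{-1}\frac1K\sum_{k=1}^K(A_k-\alpha I_p)(u_k-\bar u).$$
The summands are independent and centered, and $\bar A\succeq aI_p$. The mean squared bias is thus at most $h\{1+b/(a\sqrt K)\}^2$.

The expected variance is
$$\frac1{K^2n}\sum_{k=1}^K\mathbb E\operatorname{tr}(\bar A^{-1}A_kS_k^{-1}A_k\bar A^{-1}).$$
Condition on all the $V_k$ and the indicators of the $\mathcal E_k$. On $\mathcal E_k$, this replaces $A_kS_k^{-1}A_k$ by $A_k$. The expected variance is therefore at most
$$\frac p{Kn}\Big\{\mathbb E\tau(\bar A^{-1})+\mathbb E\big[\tau(S_1^{-1})1_{\mathcal E_1^c}\big]\Big\}\le\frac p{Kn}\Big\{\frac1\alpha+\frac b{a^2\sqrt K}+o(1)\Big\},$$
where we used $\mathbb E\tau\{(\bar A-\alpha I_p)^2\}\le b^2/K$. This proves (7). ∎

## D. Proof of Theorem 2

By Lemma 2, we may compute $J$ from a matrix $S$ with Haar eigenvectors and i.i.d. eigenvalues drawn from $\rho$. Identify the symmetric matrices with $\mathbb R^d$, $d=p(p+1)/2$, through the Frobenius inner product.

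Let $Z$ have i.i.d. $N(0,p/d)$ coordinates. Then $\mathbb E\tau(Z^2)=1$, and $\mathbb E\|Z\|\le3$ for large $p$. Define the normalized entropy power
$$\mathsf N(Y\mid V)=\frac d{2\pi ep}\exp\{2\mathsf H(Y\mid V)/d\}.$$
Thus $\mathsf N(Z)=1$. For every function $f$, the Gaussian maximum entropy bound gives
$$\mathsf N(Y\mid V)\le\mathbb E\tau\{(Y-f(V))^2\}.\tag{8}$$

### D.1 Part (i)

Concavity, monotonicity, the value at zero and the linear upper bound follow from Lemma 2. Together they give continuity. The bound $J\le m_A$ follows from (2).

For the lower bound, let $V=S+tZ$ with $Z$ independent of $S$. Then $\mathsf I(S;V)\le R:=(d/2)\log(1+v_\rho/t^2)$. The matrix
$$A=m_AI_p+\frac{v_\rho}{v_\rho+t^2}(V-m_AI_p)$$
satisfies $\mathbb E\tau\{(S-A)^2\}=v_\rho e^{-2R/d}$. Now use $D(S,A)\le\tau\{(S-A)^2\}/a$ and $2p^2/d\to4$.

### D.2 Part (ii)

This is a large-matrix counterpart of the high-resolution formula of Linder and Zamir (1999). Up to normalization, $\log N_\rho$ is the free entropy of Voiculescu (1994).

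*Step 1: entropy of invariant matrices.* Let $Y$ be invariant with density $f$. Its ordered eigenvalues $y_1,\dots,y_p$ have density $c_pf\prod_{i<j}|y_i-y_j|$, where
$$c_p=p!\,(2\pi)^{(d-p)/2}\prod_{j=1}^p\frac{\Gamma(3/2)}{\Gamma(1+j/2)}.$$
This follows from Weyl's formula and Mehta's integral (Anderson, Guionnet and Zeitouni, 2010). Stirling's formula gives $(2/d)\log c_p=\log(4\pi/p)+3/2+o(1)$. Hence
$$\log\mathsf N(Y)=\frac12+\frac2d\Big\{\mathsf H(y_1,\dots,y_p)+\mathbb E\sum_{i<j}\log|y_i-y_j|\Big\}+o(1).\tag{9}$$
For $S$, the eigenvalue entropy is $O(p\log p)$ because $\rho$ has a bounded density. Therefore $\mathsf N(S)\to N_\rho$.

If $A\in\mathcal S$ and $\mathsf I(S;A)\le\beta p^2$, then (8) gives $b\,\mathbb ED(S,A)\ge\mathsf N(S)e^{-2\beta p^2/d}$. This proves the first claim of (ii).

We also need the following fact. If $Y$ is invariant with a density and $\mathbb E\tau\{(Y-S)^2\}\le bt^2$, then
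$$\limsup_{t\to0}\ \limsup_{p\to\infty}\ \mathsf N(Y)\le N_\rho .\tag{10}$$
To see this, note that the eigenvalue entropy of $Y$ is at most $O(p)$. In (9), bound $\log|x|$ by the $\epsilon^{-1}$-Lipschitz function $\log\max(|x|,\epsilon)$. By the Hoffman–Wielandt inequality, replacing the eigenvalues of $Y$ with those of $S$ then changes the bound by at most $4\sqrt b\,t/\epsilon$. Let $p\to\infty$, $t\to0$ and $\epsilon\to0$, in that order.

*Step 2: freezing the weight in the distortion.* For $W\in\mathcal S$, define the operator $\mathcal L_W\Delta=(W^{-1}\Delta+\Delta W^{-1})/2$ on symmetric matrices. Its quadratic form is $\operatorname{tr}(\Delta W^{-1}\Delta)$. Its eigenvalues are $(w_i^{-1}+w_j^{-1})/2$ for $i\le j$, where the $w_i$ are the eigenvalues of $W$. Put $l(W)=d^{-1}\log\det\mathcal L_W$. Then
$$\mathsf N(S)\,e^{\mathbb El(S)}\to c_\rho .$$

Fix $\eta>0$, and let $U=S+\eta Z$ with $Z$ independent. Obtain $W$ by clipping the eigenvalues of $U$ to $[a,b]$. Then $\|W-S\|\le2\eta\|Z\|$, so
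$$W^{-1}\preceq(1+2\eta\|Z\|/a)S^{-1},\qquad S^{-1}\preceq(1+2\eta\|Z\|/a)W^{-1}.\tag{11}$$
With $\eta'=6\eta/a$, it follows that $|\mathbb El(W)-\mathbb El(S)|\le\eta'$ for large $p$. Write $G(\beta)=m_A-J(\beta)$.

*Step 3: lower bound on $G$.* Let $A\in\mathcal S$ satisfy $\mathsf I(S;A)\le\beta p^2$, and put $\bar D=\mathbb ED(S,A)$. Take $Z$ independent of $(S,A)$. By (8), $\mathsf N(U\mid A)\le\eta^2+b\bar D$, so
$$\mathsf I(S;U\mid A)\le(d/2)\log(1+b\bar D/\eta^2).$$
Use (11), and then apply (8) to $\mathcal L_W^{1/2}(S-A)$ given $(A,U)$. This yields
$$(1+\eta')\bar D\ge\mathbb E\tau\{(S-A)W^{-1}(S-A)\}\ge e^{\mathbb El(W)}\mathsf N(S\mid A,U)\ge\frac{e^{\mathbb El(W)}\,\mathsf N(S)\,e^{-2\beta p^2/d}}{1+b\bar D/\eta^2}.$$
Take the infimum over $A$ and let $p\to\infty$ to get
$$(1+\eta')\,G(\beta)\{1+bG(\beta)/\eta^2\}\ge e^{-\eta'}c_\rho e^{-4\beta}.$$
By part (i), $G(\beta)\to0$ as $\beta\to\infty$. Letting $\beta\to\infty$ and then $\eta\to0$ gives $\liminf e^{4\beta}G(\beta)\ge c_\rho$.

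*Step 4: upper bound on $G$.* Let $Y=S+t\mathcal L_W^{-1/2}Z'$, where $Z'$ is an independent copy of $Z$. Then $Y$ is invariant and $\mathbb E\tau\{(Y-S)^2\}\le bt^2$. By (11), $\mathbb ED(S,Y)\le(1+\eta')t^2$. Moreover,
$$\mathsf I(S;Y)\le\mathsf I(S;U,Y)=\mathsf H(Y)+\mathsf H(U\mid Y)-\mathsf H(U\mid S)-\mathsf H(Y\mid S,U).$$
Here $\mathsf N(U\mid Y)\le\eta^2+bt^2$, $\mathsf N(U\mid S)=\eta^2$ and $\mathsf N(Y\mid S,U)=t^2e^{-\mathbb El(W)}$. Therefore
$$e^{2\mathsf I(S;Y)/d}\le\mathsf N(Y)\,(1+bt^2/\eta^2)\,e^{\mathbb El(W)}\,t^{-2}.$$
Define $\beta_t$ by $e^{4\beta_t}=e^{2\eta'}c_\rho/t^2$. By (10), for every sufficiently small $t$ we have $\mathsf I(S;Y)\le\beta_tp^2$ for all large $p$. Then (2) gives
$$G(\beta_t)\le(1+\eta')t^2=(1+\eta')e^{2\eta'}c_\rho e^{-4\beta_t}.$$
As $t$ decreases to zero, $\beta_t$ passes through all large values. Letting $\eta\to0$ completes the proof. ∎

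## E. Proof of Theorem 3

The lower bound is Theorem 1(i). For the upper bound, we show that
$$\mathbb E\|\widehat\delta(\widehat\omega)-\delta^{(0)}\|^2\le\min_\omega\mathbb E\|\widehat\delta(\omega)-\delta^{(0)}\|^2+\frac{2K+2}{n_0}.\tag{12}$$
This is a Stein calculation of a familiar kind. See Bock (1982) for shrinkage toward polyhedra, and Tibshirani and Rosset (2019) for shrinkage tuned by unbiased risk estimation.

Condition on the sources. Put $z=\sqrt{n_0}\,\widehat\delta^{(0)}$, which has the $N(\sqrt{n_0}\,\delta^{(0)},I_p)$ law. Let $P$ be the convex hull of $\sqrt{n_0}\,\widehat\delta^{(1)},\dots,\sqrt{n_0}\,\widehat\delta^{(K)}$, and let $w=z-\Pi_Pz$, where $\Pi_P$ is the projection onto $P$. Up to a term free of $\omega$, the criterion equals
$$\mathcal C_0(\omega)=\|z-\sqrt{n_0}\,\widehat\delta(\omega)\|^2+2p\omega_0-p .$$
For fixed $\omega$, this is unbiased for $n_0$ times the conditional risk.

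Write $t=1-\omega_0$. Minimizing over the source weights gives $t^2\|w\|^2+2p(1-t)-p$. Hence
$$\sqrt{n_0}\,\widehat\delta(\widehat\omega)=z-\widehat t\,w,\qquad \widehat t=\min(1,\,p/\|w\|^2).$$
This is a Lipschitz function of $z$. Almost everywhere, the Jacobian of $w$ is an orthogonal projection that fixes $w$ and has rank $p-f$. Here $f\le K-1$ is the dimension of the face of $P$ whose relative interior contains $\Pi_Pz$.

The unbiased risk estimate of Stein (1981) is $p+\widehat t^{\,2}\|w\|^2-2\operatorname{div}(\widehat t\,w)$. Direct differentiation shows that it equals
$$\begin{cases}\|w\|^2-p+2f=\min_\omega\mathcal C_0(\omega)+2f,&\|w\|^2<p,\\[2pt] p-p^2/\|w\|^2+2\widehat t\,(f+2)=\min_\omega\mathcal C_0(\omega)+2\widehat t\,(f+2),&\|w\|^2>p.\end{cases}$$
Both expressions are at most $\min_\omega\mathcal C_0(\omega)+2K+2$. Taking expectations proves (12).

The estimator used for $\beta=0$ in Section C.2 has fixed weights in the simplex. The minimum in (12) is therefore at most $\{1+o(1)\}p/n_{\rm eff}(0)$, uniformly on $\Theta(r,h)$. The remainder is negligible because $Kn_{\rm eff}(0)=o(pn_0)$.

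In the special case of the theorem, $n_{\rm eff}(\beta)=\{1+o(1)\}KnJ(\beta)$ for every fixed $\beta$. The condition on $K$ then holds, and the stated limit follows from Theorem 1(ii). ∎
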